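# Finite Kernels Escape Every Level of the Multiple Context-Free Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Clark, Eyraud and Habrard (2010) build contextual binary feature grammars from a finite set of strings, called a kernel, and prove their method correct for a class of context-free languages. We ask how far the method reaches. For every dimension and every rank, we construct a language that has a finite kernel but has no multiple context-free grammar of that dimension and rank. The language and its alphabet depend on the two parameters. We also prove the conjecture of Clark et al. that overgeneralisation is eventually exposed by inserting observed substrings into observed contexts. This gives one conservative algorithm, with polynomial update time, that identifies every language with a finite kernel from positive data and membership queries. In the other direction, every language with a finite kernel is growing context-sensitive.

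**Keywords:** grammatical inference, distributional learning, finite kernel, multiple context-free grammars, membership queries

## 1. Introduction

A distributional learner names the categories of its grammar by things that it can observe. In the terminology of Yoshinaka (2011), a *primal* learner names them by substrings and a *dual* learner names them by contexts. Clark, Eyraud and Habrard (2010) gave an early primal learner. Its hypotheses, contextual binary feature grammars (CBFGs), can combine evidence from several parses of one string, and so can define languages that are not context-free. Their learning theorem, however, covers only context-free languages with the finite kernel and finite context properties. They leave larger classes to future work.

Later work went beyond context-free languages in two ways. Dual methods learn distributional lattice grammars (Clark, 2010) and conjunctive grammars, including exact CBFGs (Yoshinaka, 2019). Primal methods replace strings by tuples, and learn multiple context-free grammars (MCFGs) of a fixed dimension and rank (Yoshinaka, 2010). The learners studied by Yoshinaka (2011) and by Kanazawa and Yoshinaka (2017, 2023) output context-free grammars. One might therefore expect kernels made of plain strings to stay within the context-free languages, or at least within some low level of the MCFG hierarchy.

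We show that no level contains them. For every $m$ there is a language $L_m$ with a finite kernel that has no MCFG of dimension $m$ and rank two. Every class of bounded dimension and rank lies within one of these levels, and the tree-adjoining languages lie within the second.

The usual witnesses for this hierarchy cannot be used: even $\{a^jb^jc^j\}$ has no finite kernel. Our construction borrows the idea of accepting all malformed strings from languages of invalid computations (Baker and Book, 1974). It uses chains of inequalities between letter counts, as studied by Lehner and Lindorfer (2021). The lower bound draws on interchange arguments (Ogden et al., 1985) and on pumping with excluded positions (Bader and Moura, 1982). A single pump or interchange will normally produce a malformed string, which is accepted. We therefore have to coordinate an unbounded number of them.

Section 3 proves the conjecture on overgeneralisation, derives the conservative learner, and gives an upper limit on the class. Section 4 defines the strings and rewriting moves underlying $L_m$. Section 5 defines $L_m$ and gives its kernel. Section 6 proves the lower bound.

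## 2. Basic Definitions and Notations

We write $\lambda$ for the empty string and $(l,r)\odot u=lur$. For a set $D$ of strings, $Sub(D)$ is the set of its non-empty substrings and $Con(D)$ is the set of contexts in which they occur. For a language $L\subseteq\Sigma^+$, let $C_L(u)=\{(l,r): lur\in L\}$. We write $u\le v$ when $C_L(u)\subseteq C_L(v)$. This order is compatible with concatenation.

Let $K$ be a finite set of non-empty strings, and $F$ a set of contexts containing $(\lambda,\lambda)$. Put $F_L(u)=C_L(u)\cap F$. The grammar $G=G_0(K,L,F)$ of Clark et al. assigns a set $f_G(x)\subseteq F$ to each non-empty string $x$. For $u\in K$, write

$$Y(u)=\{x: F_L(u)\subseteq f_G(x)\}.$$

For a letter $a$, the set $f_G(a)$ is $F_L(a)$ if $a\in K$, and is empty otherwise. For a longer $x$, it is the union of the sets $F_L(u_1u_2)$ over all $u_1,u_2,u_1u_2\in K$ such that $x\in Y(u_1)Y(u_2)$. Finally, $L(G)=\{w:(\lambda,\lambda)\in f_G(w)\}$.

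**Definition 1** *A finite set $K$ is a kernel for $L$ if $L\subseteq L(G_0(K,L,F))$ for every $F$.*

Clark et al. (Lemmas 15, 20 and 23) show that finite supersets of kernels are kernels, and that it suffices to test $F=\Sigma^*\times\Sigma^*$. For this $F$ they also show that $f_G(x)\subseteq C_L(x)$.

The next lemma follows directly from the definitions. We put $Y(\lambda)=\{\lambda\}$.

**Lemma 2** *Let $K=Sub(K)$, and let all the arguments of $Y$ below belong to $K$.*

1. *$Y(u)Y(v)\subseteq Y(uv)$, and $u\in Y(u)$.*
2. *If $u\in L$, then $Y(u)\subseteq L(G)$.*
3. *If $C_L(u)\subseteq\bigcup_i C_L(u_i)$, then $\bigcap_i Y(u_i)\subseteq Y(u)$. In particular, $u\le v$ implies $Y(v)\subseteq Y(u)$.*

An MCFG (Seki et al., 1991) has *dimension* at most $m$ if its non-terminals derive tuples of at most $m$ strings. It has *rank* at most $\rho$ if each rule combines at most $\rho$ such tuples, by concatenation without copying. We use three standard facts.

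- Dimension $d$ and rank $\rho\ge2$ can be converted to dimension $d\rho$ and rank two.
- Homomorphisms and intersections with regular sets increase neither parameter.
- Without increasing either parameter, a grammar can be made non-deleting and non-permuting (Seki et al., 1991; Kracht, 2003).

In a derivation tree of such a grammar, each letter is *introduced* at one node. Each node *covers* at most $m$ factors of the string, in left-to-right order. The at most $2m$ positions that delimit these factors are the *ends* of the node.

## 3. Learning Languages with a Finite Kernel

### 3.1 Detecting Overgeneralisation

Clark et al. (Section 4.5) conjecture that overgeneralisation can be detected by searching $Con(D)\odot Sub(D)$ as the sample $D$ grows. The obstacle they identify is that every wrongly generated string might lie outside $Con(L)\odot Sub(L)$. This cannot happen.

**Theorem 3** *Let $D\subseteq L$ be finite, let $F\supseteq Con(D)$, and let $G=G_0(Sub(D),L,F)$. If $L(G)\not\subseteq L$, then $L(G)\setminus L$ meets $Con(L)\odot Sub(L)$.*

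**Proof** Suppose that the two sets are disjoint. We show by induction on $|x|$ that $f_G(x)\neq\emptyset$ implies $x\in Sub(L)$. This is clear for letters.

Otherwise $x=x_1x_2$, with $x_i\in Y(u_i)$ and $lu_1u_2r\in D$ for some $l,r$. Each $F_L(u_i)$ is non-empty, so $x_i\in Sub(L)$ by induction. By Lemma 2, $G$ generates both $lu_1x_2r$ and $lx_1x_2r$. The first is $(lu_1,r)\odot x_2$, so it belongs to $L$. Hence $(l,x_2r)\in Con(L)$, and the second string belongs to $L$ too. Thus $x\in Sub(L)$.

Every $w\in L(G)$ therefore has the form $(\lambda,\lambda)\odot w$ with $w\in Sub(L)$, and so belongs to $L$. ■

Call $\{u\in K:\gamma\odot u\in L\}$ the *profile* of a context $\gamma$. There are finitely many profiles.

**Lemma 34′ of the usual analysis is replaced here by the following, which needs no finite context property.**

**Lemma 4** *If $F$ contains a context of every non-empty profile that occurs, then $L(G_0(K,L,F))\subseteq L$.*

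**Proof** We show by induction on $|x|$ that $x\in Y(u)$ implies $u\le x$. Given $\delta\in C_L(u)$, choose $\gamma\in F$ with the same profile. Then $\gamma\in f_G(x)$.

If $x$ is a letter, it lies in this profile, so $\delta\in C_L(x)$. Otherwise $x\in Y(u_1)Y(u_2)$ for some $u_1u_2$ in this profile. By induction $u_1u_2\le x$, and again $\delta\in C_L(x)$. The same two cases show that $(\lambda,\lambda)\in f_G(x)$ implies $x\in L$. ■

### 3.2 A Conservative Algorithm

We keep the algorithm of Clark et al., but replace its second test by the conjectured one. Start with $D=K=\emptyset$ and $F=\{(\lambda,\lambda)\}$, and let $G$ always denote $G_0(K,L,F)$. On each example, do the following.

1. Add the example to $D$.
2. If $D\not\subseteq L(G)$, set $K\leftarrow Sub(D)$ and $F\leftarrow Con(D)$.
3. Otherwise, if some string of $Con(D)\odot Sub(D)$ lies in $L(G)\setminus L$, set $F\leftarrow Con(D)$.
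4. Output $G$.

**Theorem 5** *This algorithm identifies in the limit every language with a finite kernel, from positive data and membership queries. It has polynomial update time, and it changes its hypothesis only when that hypothesis is wrong.*

**Proof** All the sets involved have polynomial size, and CBFG parsing takes polynomial time. Each change is triggered by a misclassified string.

Strings outside $Sub(L)$ contribute only rules with empty heads, so some kernel is contained in $Sub(L)$. Once $Sub(D)$ contains it, step 2 fires at most once more. From then on $K$ is fixed. Once $Con(D)$ contains every non-empty profile, step 3 fires at most once more, by Lemma 4.

The final grammar generates every example, and makes no error on $Con(L)\odot Sub(L)$. By Theorem 3 it generates exactly $L$. ■

### 3.3 An Upper Limit

**Lemma 6** *Let $L$ have a kernel $K$ whose strings have length at most $\ell$, with $\ell\geq 1$. Every $w\in L$ longer than $\ell$ can be written $lxr$, with $\ell<|x|\le2\ell$, so that $lur\in L$ for some $u\in K$ with $u\le x$.*

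**Proof** Let $F$ contain all contexts. Starting from $x=w$, we maintain $w=lxr$, $|x|>\ell$ and $(l,r)\in f_G(x)$. Write $x=x_1x_2$, with $x_i\in Y(u_i)$, $u_1u_2\in K$ and $lu_1u_2r\in L$. We have $u_i\le x_i$.

If $|x|\le2\ell$, take $u=u_1u_2$. Otherwise one part, say $x_1$, is longer than $\ell$. Then $(l,x_2r)\in C_L(u_1)\subseteq f_G(x_1)$, and we continue with $x_1$. ■

Thus $L$ is generated from finitely many strings by finitely many length-increasing replacements. It is therefore growing context-sensitive, and belongs to LOGCFL (Dahlhaus and Warmuth, 1986; Buntrock and Loryś, 1992). The lemma also excludes $\{a^jb^jc^j\}$, since a short factor of a long member misses either $a$ or $c$.

## 4. Configurations and Defects

Our strings will contain several tag sequences, which ought to be equal, and many nested *units*, each of which carries a chain of inequalities. In a string without defects, the tag sequences agree exactly when any one unit satisfies its inequalities. A CBFG can check one unit, by taking a conjunction.

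To obtain a kernel, we must also justify that conjunction in every context, as in Lemma 2(3). For this we add a cursor, which erases the units layer by layer and compares the tags as it goes.

Fix $m\ge1$, and put $n=2m$ and $C=(2n+7)(n+2)$. Let $\Gamma$ be a set of size $2C^{18m^2}$. A *tag* is an element of $\Gamma^n$.

### 4.1 Units and Links

The *plain letters* are an opening bracket $[_\gamma$ for each tag $\gamma$, a closing bracket $]$, a separator $\#$, and the letters $a_0,\dots,a_{n+1}$ and $s_0,\dots,s_n$.

**Definition 7** *Proper units $U$ and ramps $R$ have the forms*

$$U=[_\gamma\ R\ (a_0R)^+\cdots(a_{n+1}R)^+\ \#\ R\ ],\qquad R=U^*.$$

*A string is well shaped if it has the form*

$$s_0\,R\ (a_0R)^+\cdots(a_{n+1}R)^+\ \#\ R\,s_1\,R\,s_2\cdots R\,s_n.$$

*The whole string also counts as a unit, called the root.*

The letters displayed in these forms are the unit's *own* letters. The units in its ramps are its *children*. A proper unit without children is *bare*.

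The opening brackets, $s_0$ and the $a_i$ are *right-owners*: each owns the ramp immediately to its right. The letters $]$ and $s_1,\dots,s_n$ are *left-owners*: each owns the ramp immediately to its left. Every ramp has one owner. We list its units from the owner outwards, from the *lowest* to the *top*. The ramps of $s_0,\dots,s_n$ are the *master ramps*.

A unit has up to six *links*, each present when its target exists:

- *up*, to its parent;
- *down*, to the next lower unit in its ramp;
- *first* and *last*, to the tops of its first and last ramps;
- *next* and *previous*, if it is a top, to the tops of the adjacent ramps of its parent.

The own letters $a_i$ of a unit form its *run* $i$. Let $x_i$ be their number. For $1\le e\le n$, the unit *passes test $e$* if $x_e\le x_{e+1}$. A failed test has the *code*

$$\min\bigl(\lceil (x_e-x_{e+1})/x_0\rceil,\ n^6\bigr).$$

We identify codes with functions $\pi$ from the six kinds of link to $\{1,\dots,n\}$.

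Passing a given test is a context-free condition on a unit. So is failing it with a given code: a grammar matches the first part of run $e$ against run $0$, and the rest against run $e+1$.

### 4.2 The Cursor

A *stamp* consists of a time in $\mathbb Z/3$ and a tag. A *cursor* is a letter that records a direction, an old stamp and a new stamp, where the new time is the old time plus one.

A *configuration* is a string of stamped plain letters with one cursor inserted. Ignoring the cursor, it begins with $s_0$ and ends with $s_n$, and these two letters occur nowhere else. The letters behind the cursor are *swept* and carry its new stamp. The others carry its old stamp. Configurations form a regular language.

In the following *moves*, $u$ is a bare unit, a bar indicates the new stamp, and unbarred letters have the old stamp.

| | cursor $q$ points right | cursor $q$ points left |
|---|---|---|
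| $x$ a right-owner | $qxu\to\bar xq$ | $xuq\to q\bar x$ |
| $x$ a left-owner | $qux\to\bar xq$ | $uxq\to q\bar x$ |
| separator | $q\#\to\bar\#q$ | $\#q\to q\bar\#$ |
| turn | $\bar s_nq\to\bar s_nq'$ | $q\bar s_0\to q'\bar s_0$ |

The first two rows are the *erasing* moves. If $x$ is some $s_i$, the tag of $u$ must be that of the new stamp. In a turn, $q'$ is any cursor with the opposite direction whose old stamp is the new stamp of $q$.

The two sides of each move are syntactically congruent for the language of configurations. To *undo* a move is to replace its right side by its left side.

### 4.3 Defects

The *adjusted length* of a ramp, or of an initial part of it, is its number of units, plus one if the owner is swept. Let $\theta_i$ be the sequence of tags in the ramp of $s_i$, preceded by the tag of the stamp of $s_i$ if that letter is swept.

Call a triple of letters $(y,x,z)$ *admissible* if $y\neq\,]$, $z$ is not an opening bracket, and each of the pairs $(y,x)$ and $(x,z)$ has exactly one owner. Here an owner of a pair is a right-owner in its first place or a left-owner in its second.

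**Definition 8** *Ignoring the cursor, a configuration has a shape defect if it is not well shaped. A well-shaped configuration can have the following defects.*

- *A level defect is a factor $y\,U^p\,x\,U^{p'}z$, with $(y,x,z)$ admissible, whose two sequences of units have different adjusted lengths.*
- *A link defect is a unit that fails a test with code $\pi$, and has a link of kind $\kappa$ whose target passes test $\pi(\kappa)$.*
- *A master defect occurs if the root fails a test with code $\pi$, and $\theta_{\pi(\mathrm{up})}=\theta_0$. It also occurs if the root passes test $e$, and some $\theta_i$ has the same length as $\theta_0$ but differs from it in component $e$ of some tag.*

**Lemma 9** *Let $w$ be a configuration with no shape or level defect.*

1. *All ramps of a unit have the same adjusted length, called its height. The $i$th unit of a ramp has height $i$ if the owner is swept, and height $i-1$ otherwise.*
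2. *Every proper unit can be reached from the root by links.*
3. *Undoing a move creates no shape or level defect.*
4. *If $w$ has no defect at all, one of two cases holds. Either all $\theta_i$ agree and every unit passes every test, or they do not all agree and every unit fails some test.*

**Proof** (1) Triples centred on a letter other than a bracket compare consecutive ramps of a unit. The remaining triples are centred on the bracket of a child that faces the owner of its ramp. They compare the child's position with its height.

(2) The swept owners of a unit form an initial or a final segment of its owners. By (1), so do the owners of its non-empty ramps. Their tops are reached by *first* and *next*, or by *last* and *previous*. The other children are reached by *down*.

(3) Undoing an erasing move inserts an unswept bare unit at the low end of a ramp, and makes the owner unswept. Existing adjusted lengths are unchanged, and the new unit has height zero, as required. Undoing a turn adds one to all adjusted lengths. Undoing a separator move changes none.

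(4) In the absence of link defects, failure propagates along every link. By (2) and the *up* links, either all units fail or none does. The $\theta_i$ have equal lengths by (1). In the absence of master defects, the root fails exactly when they do not all agree. ■

We call $w$ *sound* in the first case of (4).

### 4.4 A Grammar for the Defects

Non-terminals will become letters of $L_m$. We therefore need a grammar whose sentential forms, as well as its terminal strings, behave well under the moves.

**Lemma 10** *The defective configurations are generated by a context-free grammar, with several start symbols, whose set $\mathcal S$ of sentential forms has the following properties.*

1. *$\mathcal S$ is closed under undoing moves.*
2. *If a form contains the right side of an erasing move, it has a derivation in which that occurrence is a factor of the right-hand side of a single rule.*
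3. *For each stamp there are non-terminals $A_1,\dots,A_n$, where $A_e$ derives every bare unit with that stamp that passes test $e$. Suppose that $lur$ is a well-shaped configuration and $u$ is a bare unit with that stamp. If a link of kind $\kappa$ enters $u$ from a unit that fails a test with code $\pi$, then $lA_{\pi(\kappa)}r\in\mathcal S$.*

**Proof** We first build a grammar for strings without the cursor. For each plain letter $x$ it has a symbol $T_x$, which can produce $x$ with any stamp. It also has $T_x\to T_xU$ if $x$ is a right-owner, and $T_x\to UT_x$ if $x$ is a left-owner.

The symbol $U_\gamma$ generates the proper units with tag $\gamma$, and $U\to U_\gamma$ for every $\gamma$. The symbol $W$ has the rules $W\to WW\mid T_x\mid\lambda$. Except where a stamped letter is displayed below, all letters are produced through the $T_x$.

*Shape and link defects.* Well-shaped strings form a deterministic context-free language, so their complement is context-free. A link defect requires a count comparison in each of two adjacent or nested units. The two comparisons do not cross, so these strings are context-free too. We choose the grammar so that a bare target can be generated by a symbol that derives the units passing the relevant test.

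Inserting a unit at the low end of a ramp preserves all existing links and runs. Inserting a unit cannot make an ill-shaped string well shaped. Hence the rules for $T_x$ preserve both kinds of defect.

*Level defects.* Take an admissible triple of stamped letters. Let $\epsilon\in\{-1,0,1\}$ be the time of the first owner minus that of the second, modulo three. In a configuration, the first adjusted length exceeds the second exactly when $p-p'+\epsilon\ge1$. We use the rules

$$S\to W\,y\,U^{1-\epsilon}M_x\,z\,W,\qquad M_x\to UM_x\mid UM_xU\mid x,$$

and symmetric rules for the opposite inequality. The resulting sentential forms have $p$ forms of $U$ before $M_x$ or $x$, and $p'$ after it. The only constraint on these numbers is $p-p'+\epsilon\ge1$.

*Master defects.* Fix $i\geq1$ and one of the conditions on the root's tests. A symbol $E$ generates the part of a well-shaped string that lies strictly between the ramps of $s_0$ and $s_i$, subject to that condition.

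For equality of tags, use $M\to U_\gamma MU_\gamma\mid E$. For a difference in component $e$, use

$$M\to U_\gamma MU_\delta,\qquad M\to U_\gamma M'U_\delta\quad(\gamma_e\ne\delta_e),\qquad M'\to U_\gamma M'U_\delta\mid E.$$

If $s_0$ and $s_i$ have the same stamp, the start rule is $S\to s_0Ms_iW$. If one of them is one time step ahead, apply one further rule for $M$ to this right-hand side. Require the new unit next to that owner to have the tag of the owner's stamp, and delete this unit. Take the results as the start rules.

*Adding the cursor.* Let $\eta$ be the syntactic morphism of the language of configurations. Annotate each non-terminal by a value of $\eta$. Allow a cursor to be inserted anywhere in a right-hand side, require the two sides of each rule to have equal values, and remove unproductive symbols. We include the rule $S\to S$ before doing this. The start symbols are the copies of $S$ with accepting values.

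A string of terminals and productive symbols now belongs to $\mathcal S$ exactly when its value is accepting and it becomes a sentential form of the first grammar on erasing the cursor and the annotations. Properties (2) and (3) follow. For (3), note that all bare units with a given stamp have the same value.

It remains to prove (1). Undoing a move preserves the value. Undoing a turn changes only the cursor, and the rules allow any stamp on a separator. So consider undoing an erasing move at a letter $x$.

If $x$ came from $T_x$, the rules for $T_x$ supply the inserted unit and the changed stamp. Otherwise $x$ is displayed in a level or master rule. Since the form can be completed to a configuration, both compared owners carry the old or the new stamp.

In a level rule, either the inserted unit is absorbed by $W$, or it lengthens one of the two compared sequences. In the second case the change in $\epsilon$ leaves $p-p'+\epsilon$ unchanged.

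In a master rule, suppose that $x$ was the only swept owner of the two. The inserted unit then takes the place of the unit deleted from the start rule. If both were swept, we apply $M\to U_\gamma MU_\gamma$, with $\gamma$ the tag of the new stamp, and delete the unit next to the other owner. ■

## 5. A Language with a Finite Kernel

### 5.1 The Language

Call a configuration *ready* if, ignoring the cursor, every bare unit adjacent to an unswept $s_i$ on the side of its ramp has the tag of the new stamp. This is a regular condition. Let $P$ be the set of configurations that are defective, or both sound and ready.

**Lemma 11**

1. *$P\cup\mathcal S$ is closed under undoing moves.*
2. *Every configuration without brackets belongs to $P$.*
3. *If a sound and ready configuration contains a bracket, then an erasing move applies after at most one other move, and the result is ready.*

**Proof** (1) By Lemma 10, we need only consider a move from a configuration $w$ without defects to a sound and ready one. Moves preserve agreement and disagreement of the $\theta_i$, so $w$ is sound.

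If the move is a turn, $w$ has no unswept letters. Otherwise, the lowest unit of each unswept master ramp either is left unchanged or is erased subject to the tag condition. Thus $w$ is ready.

(2) If there is no defect, all the root's ramps are empty and have equal adjusted lengths. The $\theta_i$ then agree, and readiness is vacuous.

(3) If the cursor has reached an end, turn it, choosing the tag shared by the lowest units of the master ramps. If it faces a separator, pass that letter. It now faces an unswept owner $x$, and there is still no defect, by Lemma 10(1).

If the unit of $x$ has positive height, the lowest unit in the ramp of $x$ has height zero. That unit is bare and unswept, so it comes directly after $x$ in the direction of travel.

If the unit of $x$ has height zero, it is bare and unswept, and the cursor faces its nearer bracket. It is the lowest unit of a ramp whose owner is unswept. That owner therefore comes directly after it.

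In both cases an erasing move applies, and readiness gives the tag condition. The remaining unswept master ramps keep their lowest units. ■

We need two further families of strings.

*Unfinished moves.* Write an erasing move as $v_0uv_0'\to t$. Fixing the tag of $u$, there are finitely many such schemes, and in each one $u$ ranges over a regular set $B$.

Suppose that the cursor lies in $v_0$. Take a deterministic automaton for $B$, and a new letter $N_p$ for each state $p$, with separate letters for each scheme. The *unfinished strings* are the strings

$$l\,N_p\,y\,v_0'\,r$$

such that $ltr\in P\cup\mathcal S$ and $y$ leads from $p$ to acceptance. If the cursor lies in $v_0'$, use the mirror image of this definition.

*Windows.* A *window* consists of a scheme and strings $v,v',z$, with $|vv'|\le4$, such that $vuv'$ rewrites to $z$ for every $u\in B$. The rewriting is the erasing move on $u$, possibly preceded by one non-erasing move within $v$ or $v'$. Each window receives a new letter $\star$.

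Consider the regular language consisting of the configurations without brackets, together with all strings $l\star r$ such that $lzr$ is a ready configuration. Choose a linear grammar for it, with new non-terminals. We require each terminating rule to produce either a letter $\star$, or the cursor together with its neighbours. Let $\mathcal R$ be its set of sentential forms.

**Definition 12** *$L_m$ is the union of $P$, $\mathcal S$, $\mathcal R$ and the set of unfinished strings.*

The strings of $L_m$ that use only stamped letters and cursors are exactly those of $P$. Every string of $L_m$ that contains a cursor belongs to $P\cup\mathcal S$.

### 5.2 The Kernel

The following lemma justifies the conjunction.

**Lemma 13** *For every window, with $A_e$ taken at the stamp of the units in $B$,*

$$C_{L_m}(\star)\subseteq C_{L_m}(z)\cup\bigcup_{e=1}^nC_{L_m}(vA_ev').$$

**Proof** If $l\star r\in L_m$, then $lzr$ is a ready configuration. Suppose that $lzr\notin P$. It then has no defect, and all its units fail some test.

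Choose $u\in B$. By Lemma 9(3), the configuration $lvuv'r$ has no shape or level defect. By Lemma 9(2), some link enters $u$. Its source is already a unit of $lzr$, and so fails a test. Lemma 10(3) now gives $lvA_ev'r\in\mathcal S$ for some $e$. ■

**Theorem 14** *$L_m$ has a finite kernel.*

**Proof** Let $K$ contain all non-empty strings up to a length large enough for every rule, window and bounded string used below. Let $F$ contain all contexts.

Every rule $X\to\alpha$ of the grammars for $\mathcal S$ and $\mathcal R$ satisfies $X\le\alpha$, because expanding $X$ keeps a string in its family. This remains true when nullable symbols are erased from $\alpha$. By Lemma 2, $G_0(K,L_m,F)$ therefore generates $\mathcal S$ and $\mathcal R$. It also generates the strings obtained when a factor $t$ of a right-hand side in their derivations is replaced by any member of $Y(t)$.

By Lemma 11(1), the right side of a non-erasing move is below its left side. For an erasing scheme with the cursor in $v_0$, we have

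$$t\le N_{p_f}v_0',\qquad N_{p'}\le N_pa,\qquad N_{p_0}\le v_0. \tag{1}$$

Here $p_f$ is any accepting state, $p\xrightarrow{a}p'$ is any transition, and $p_0$ is initial. The first two inequalities follow from the definition of unfinished strings. The last follows from Lemma 11(1). The other schemes are symmetric.

In particular, $N_pyv_0'\in Y(t)$ whenever $y$ leads from $p$ to acceptance. With Lemma 10(2), this covers the unfinished strings that arise from $\mathcal S$. It also covers those that arise from configurations without brackets.

Now consider a window. Write the string just before its erasing move as $bv_0\,u\,v_0'b'$, so that $z=btb'$. Apply (1) with $b$ attached on the left. Lemma 2 gives

$$Y(z)\supseteq Y(bN_{p_f})\,Y(v_0'b')\supseteq Y(bv_0)\,u\,Y(v_0'b')\supseteq Y(v)\,u\,Y(v'),$$

where $p_f$ is the state reached by $u$. The last inclusion undoes the optional first move. If $u$ passes all the tests, then $u\in Y(A_e)$ for every $e$. Lemmas 13 and 2(3) then give

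$$Y(v)\,u\,Y(v')\subseteq Y(\star). \tag{2}$$

Finally, let $w$ be sound and ready, and contain a bracket. By Lemma 11(3), $w=lvuv'r$ for a window with $l\star r\in\mathcal R$. We can include in $v$ or $v'$ the letter just behind the cursor, if there is one. The unit $u$ passes all the tests, so $w$ is generated by (2).

If $w$ contains the right side $t$ of an erasing move, then $t$ is a factor of $v$ or $v'$. Hence (2) also covers the unfinished strings that arise from $w$. ■

## 6. The Lower Bound

Suppose that $L_m$ has an MCFG of dimension at most $m$ and rank at most two. Intersect $L_m$ with the set of configurations that begin with a cursor pointing right, and erase the cursor and the stamps. We obtain such a grammar $H$ for a set $Z$ of plain strings. We take $H$ non-deleting and non-permuting, with non-terminal set $V$ and at most $c$ letters in each rule.

Call a well-shaped plain string *$k$-perfect* if the root has height $k$, and every ramp of a unit of height $h$ consists of units of heights $0,\dots,h-1$ in order. All its letters are regarded as unswept. Then:

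- $Z$ contains every perfect string whose $\theta_i$ agree, since a suitable cursor makes it ready.
- $Z$ contains no perfect string without defects whose $\theta_i$ do not all agree.

We shall derive a string of the second kind from strings of the first.

### 6.1 Surgery on Derivation Trees

The *level* of a letter is the height of the unit of which it is an own letter. Runs and units have levels in the same way.

Deleting the bare units of a $k$-perfect string gives a $(k-1)$-perfect one. Consequently, a string with levels is $k$-perfect exactly when the following hold.

- Its letters of level $k$, which include its first and last letters, spell a root with empty ramps.
- For $j<k$, consider two consecutive letters $y,z$ among those of level above $j$. The letters of level $j$ between them spell a bare unit if $y$ is a right-owner or $z$ is a left-owner, and are absent otherwise.

The *state* of a position records, for each $j\le k$, the last letter of level $j$ since the last letter of higher level, if there is one. Tags are ignored. There are $2n+7$ possible entries at each level, and the conditions above can be checked from left to right using only these states.

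A *master bracket* is the opening bracket of a unit in a master ramp. The states on either side of a letter determine whether it is a master bracket, and if so its ramp and its level.

A *surgery* uses two nodes with the same non-terminal and the same states at corresponding ends. In an *interchange*, they belong to two trees, and one subtree replaces the other. In a *pump*, one lies below the other, and the part between them is repeated.

More generally, suppose that positions carry any labels that agree at corresponding ends of the two nodes. After the surgery, each letter lies between the same two labels as its original. In particular, the new string is $k$-perfect and letters keep their levels. Each master bracket is a copy of one with the same ramp and level.

Fix a level $j$. A *block* is a run of level $j$, or any other single letter of level at least $j$. The *$j$-zone* of a position is the number of blocks that have begun before it.

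We say that a unit is *kept* by a surgery if, for each $i$, its run $i$ afterwards consists exactly of the copies of letters of its run $i$.

**Lemma 17 below will use the following observation to retain information about a unit.**

**Lemma 15** *Suppose that two nested nodes have the same $j$-zones at corresponding ends. The part between them introduces no first letter of a block, and its letters of level $j$ lie in at most $2m$ runs. A pump on such nodes keeps every unit of level at least $j$. It also keeps every unit of level $j-1$ that is the target of a link from level $j$.*

**Proof** The zones of the ends determine which first letters of blocks a node covers. They also determine its coverage of every zone that contains no end. This proves the first statement.

In a pump, every copy of a letter stays in the zone of its original, so units of level at least $j$ are kept. A target of level $j-1$ lies in a zone whose block is a single letter. It is the only unit of level $j-1$ in that zone, so it is kept too. ■

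### 6.2 Ladders

We need a supply of pumps that survives other surgeries.

**Definition 16** *A ladder of length $\ell$ for a run of level $j$ is a descending sequence of nodes $\nu_0,\dots,\nu_\ell$. Its $i$th rung consists of the nodes in the subtree of $\nu_{i-1}$ but not in that of $\nu_i$. We require that:*

- *no rung introduces a letter of level above $j$;*
- *each rung introduces a letter of level $j$, and the leftmost such letter, its handle, belongs to the run;*
- *the handles occur in increasing or in decreasing order along the ladder.*

Merging consecutive rungs gives another ladder. Pumping between two of its nodes, with equal $j$-zones, lengthens its run. It changes no run of level $j$ further to the left.

**Lemma 17** *Given $\ell$ and $E$, every sufficiently long run has a ladder of length $\ell$ in every derivation tree, provided that at most $E$ letters either have higher level, or have the same level and lie to its left.*

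**Proof** Descend from the root, always choosing a child that covers the most letters of the run. The number of steps that leave such a letter behind tends to infinity with the length of the run. At most $E$ steps leave behind one of the excluded letters. We can thus find $4^\ell$ consecutive rungs that satisfy the first two requirements.

Choose the rung with the leftmost handle, and continue in the longer of the two stretches above and below it. Repeat this $2\ell$ times. The chosen handles increase, and for at least $\ell$ of them we continued in the same direction.

Merge each of these rungs with those that follow it in that direction, stopping before the next one. Each merged rung keeps its chosen handle, so the third requirement holds. ■

Suppose that every run of a given level has a chosen ladder. Divide the handles of each into $2m+1$ consecutive groups of nearly equal size. If the entry of a state at that level is a letter $a_i$, add a counter giving the number of groups of the current run that have been completely passed.

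We call the result a *refined state*. There are at most $C^{k+1}$ refined states.

**Lemma 18** *Suppose that the nodes of a surgery have equal refined states at corresponding ends. If all chosen ladders of level $j$ have length at least $\ell\ge90m$, then every run of level $j$ in the new tree has a ladder of length at least $\ell/(10m)$. This ladder is a copy of a stretch of an old one.*

**Proof** The ends display at most $2m$ counter values at level $j$. Choose $h\in\{0,\dots,2m\}$ that they do not display.

Along a new run, the counter rises from $0$ to $2m+1$ in steps of one. The letter that raises it from $h$ to $h+1$ is a copy of the last handle of an old group. All positions between the first and last handles of that group have counter $h$, so none is an end of either node. The whole factor containing the group is therefore copied into the new run.

The rungs of this group are consecutive. Discard the at most two that contain a node of the surgery, and take the longest remaining stretch. It is copied intact together with its handles. The order of its letters is preserved because $H$ is non-permuting. Its length is at least

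$$\frac{\lfloor\ell/(2m+1)\rfloor-2}{3}\ge\frac{\ell}{10m}.\qquad■$$

Next we identify, for each unit, a test that the grammar cannot enforce. For a rung, let $\delta_i$ be the number of its letters in run $i$ of that unit. A ladder for run $1$ has *bias* $e$ if every rung satisfies

$$\delta_1\le\cdots\le\delta_e\quad\text{and}\quad\delta_e>\delta_{e+1}.$$

**Lemma 19** *Given $\ell$ and a bound on the number of $j$-zones, every sufficiently long ladder for run $1$ of a unit of level $j$ has a subsequence of nodes that forms a biased ladder of length $\ell$. If the unit is kept by a surgery, the ladder supplied by Lemma 18 has the same bias.*

**Proof** First pass to a long subsequence of nodes with equal $j$-zones at corresponding ends. The part between any two has $\delta_1>0$. By Lemma 15, it misses one of the $2m+1$ runs $1,\dots,n+1$. Hence there is a least $e\le n$ with $\delta_e>\delta_{e+1}$.

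Colour the pair of nodes by $e$, and apply Ramsey's theorem. If the unit is kept, copying a rung preserves all its numbers $\delta_i$. ■

### 6.3 Constructing a Rejected String

Fix a large $k$ and a $k$-perfect string with very long runs. We specify their lengths at the end of the argument. We shall vary only the tags of the master brackets.

**Creating a disagreement.** There are $|\Gamma|^{nk}$ ways to give all the master ramps the same sequence of tags. Each gives a string of $Z$. For each one, choose a derivation tree and ladders for all runs, and give the root a bias $e$.

Descend in this tree, always to a child covering the most master brackets, until at most $k/2$ are covered. The node $\nu$ that we reach covers at least $k/4-c$ of them.

No master ramp has all its master brackets covered by $\nu$. Thus each ramp that has one covered contains an end of $\nu$. At most $2m$ of the $2m+1$ master ramps can do so, and one is missed altogether. For large $k$, the covered brackets have at least $k/(9m)$ different levels.

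Classify the tag sequences by $e$, the non-terminal of $\nu$, the refined states of its ends, and the set of covered master brackets. The number of classes is at most

$$n\,|V|\,C^{2m(k+1)}\bigl((n+1)k+1\bigr)^{2m}.$$

For large $k$ this is less than $|\Gamma|^{k/(9m)}$, since $|\Gamma|^{1/(9m)}>C^{2m}$. Some class therefore contains two distinct sequences that differ only in component $e$, and only at the covered levels.

Interchange their subtrees at $\nu$. In the resulting string, the $\theta_i$ do not all agree, and they differ only in component $e$. There is only one unit of level $k$, so the root's runs receive letters only from the corresponding runs of the two roots. The root therefore retains bias $e$. Later pumps do not change the $\theta_i$.

**Removing the defects.** We proceed in stages $j=k,k-1,\dots,0$. Let $\ell_j$ be the number of letters of level at least $j$ in the initial string.

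At the start of stage $j$, give a bias to each unit of level $j$ that does not yet have one. Do the same for each unit of level $j-1$ that is the target of a link from level $j$.

Every pump of this stage uses two nodes of a ladder of level $j$. We choose them with the same non-terminal, and with the same refined states and $j$-zones at corresponding ends. They exist whenever the ladder is long enough. After each pump we replace the ladders of levels at most $j$ using Lemma 18. By Lemmas 15 and 19, the biases just assigned are preserved.

Treat the units of level $j$ from left to right. For a unit with bias $e$, choose a code $\pi$ that assigns to each existing link the bias of its target. For the root, also let $\pi(\mathrm{up})$ be an index $i$ with $\theta_i\ne\theta_0$. Then do the following.

1. Pump run $0$ until $x_0\ge\ell_j$.
2. Pump runs $2,\dots,e+1$, in that order, until tests $1,\dots,e$ pass.
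3. Pump the biased ladder of run $1$ until test $e$ fails with code $\pi$.
4. Pump runs $e+2,\dots,n+1$, in that order, until the tests after $e$ pass.

In step 3, $x_0$ does not change, and the tests before $e$ continue to pass. Each repetition increases $x_e-x_{e+1}$ by the same positive amount. This amount is at most $\ell_j\le x_0$, because every ladder is a copy of part of an initial tree. The difference starts at zero or below, so it reaches the interval of width $x_0$ that represents $\pi$.

Step 4 changes neither $x_0$ nor $x_1,\dots,x_{e+1}$. Treating later units changes only runs further to the right, and later stages keep all units of level $j$.

At the end, every unit fails exactly the test given by its bias. Each of its links points to a unit that fails the test named by its code, so there is no link defect. The choice of the root's bias and code rules out both kinds of master defect. The string is perfect, and its $\theta_i$ do not all agree. It is thus outside $Z$, although $H$ derives it.

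**Choosing the lengths.** It remains to check that the ladders last long enough. Stage $j$ uses at most $n+2$ pumps for each unit of level $j$. Each number of repetitions is bounded in terms of $\ell_j$ and the current number of letters of level $j$.

By downward induction, the factor by which the interchange and stages $k,\dots,j$ multiply the number of letters at any level is bounded in terms of $\ell_j$. Here $m$, $k$ and $H$ are fixed. The numbers of units of level $j$ and of $j$-zones are bounded in terms of the number of letters of higher level.

Therefore, up to the end of stage $j$, both the number of surgeries and the number of $j$-zones are bounded in terms of $\ell_{j+1}$ alone, where $\ell_{k+1}=0$. A ladder of level $j$ and its descendants are given a bias at most once. Lemmas 18 and 19 then give a sufficient initial ladder length that depends only on $\ell_{j+1}$.

Choose the initial run lengths from level $k$ downwards, and from left to right within each level. When a run is chosen, both its required ladder length and its number of excluded letters are already fixed. Lemma 17 supplies a sufficient length for it. This completes the contradiction.

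Together with Theorem 14 and binarisation, we have proved our main result.

**Theorem 20** *For every $m\ge1$, the language $L_m$ has a finite kernel and has no MCFG of dimension at most $m$ and rank at most two. Consequently, for every $d$ and $\rho$, some language with a finite kernel has no MCFG of dimension at most $d$ and rank at most $\rho$.*

## 7. Discussion and Conclusion

### 7.1 Grammatical Inference

The construction $G_0$ supports a larger learning theorem than the one first proved for it. With the conjectured test, a finite kernel is the only assumption needed, and the learner is conservative. By Theorem 20, no learner restricted to MCFGs of a fixed dimension and rank can cover this class. The algorithm of Section 3 covers it using plain substrings, and the degree of its polynomial update time does not depend on $m$.

The result has limits. The language $L_m$ depends on $m$, and its alphabet is very large. We do not know whether a single language with a finite kernel can lie outside all multiple context-free languages. We also do not claim that $L_m$ has the finite context property, or give a bound on the data needed for convergence.

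### 7.2 Linguistics

The language $L_2$ is not tree-adjoining, whereas the tree-adjoining language $\{a^jb^jc^j\}$ has no finite kernel. Finite kernels thus give a class incomparable with the tree-adjoining languages. They can express dependencies beyond any fixed dimension and rank, but Lemma 6 requires every long sentence to have a short part that can be contracted on its own. Modelling dependencies that lack this property will require more than a larger kernel.
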